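# Kernel SVMs with General Basis Vectors: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian kernel classifier can be far sparser when its basis vectors may lie outside the training set, but placing them is a non-convex problem. We study how much of this benefit is available in polynomial time. Suppose that a few arbitrary basis vectors classify the data with margin $1/B$. Methods restricted to training vectors may still need order $B^2$ vectors. We give a convex training algorithm that, on every distribution over the unit ball, returns a rule with only $\tilde O(B^{4/3})$ stored vectors. It can also learn from $\tilde O(B^{4/3}d^{1/3})$ examples in dimension $d$. A lower bound against low-degree polynomial tests has the same exponent. If the underlying testing problem is hard, then $4/3$ is optimal among all polynomial-time algorithms, for both model size and sample size.

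## 1 Introduction

The cost of a kernel SVM is governed by the number of vectors in its rule. Joachims and Yu [1], following [2, 3], reduce this number by allowing basis vectors anywhere in input space. On one text task, 10 such vectors did the work of about 1000 training vectors. The guarantee for their Cutting-Plane Subspace Pursuit (CPSP) algorithm, however, assumes that the search for basis vectors has succeeded. This leaves the basic question open: if a very sparse accurate rule exists, how small a rule can an efficient algorithm find?

Let the sparse rule have a bounded number of basis vectors and margin $1/B$. An algorithm can ignore the sparsity and use only the margin. It then needs order $B^2$ examples and order $B^2$ support vectors [4]. To our knowledge, no efficient algorithm with a smaller exponent was known for arbitrary distributions.

We reduce the exponent to $4/3$ and give matching evidence of hardness. The table summarizes the results for fixed accuracy and kernel width, ignoring logarithmic factors and factors polynomial in $d$.

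| Method | Stored vectors | Reference |
|---|---|---|
| Best general basis vectors | $O(1)$ | by assumption |
| Training vectors only | $\Theta(B^2)$ | [4] and Theorem 2 |
| Algorithm 1, polynomial time | $O(B^{4/3})$ | Theorem 1 |
| Any polynomial-time algorithm | $\Omega(B^{4/3-\delta})$ for every $\delta>0$ | Corollary 1 (conditional) |

The last three rows also describe the number of examples. The number of vectors stored by our rule depends only polylogarithmically on $d$, and each costs one inner product at prediction time, as a support vector does. The rule combines these inner products by both sums and products, so it is more general than a sum of Gaussians. The lower bound covers both kinds of rule.

## 2 Related Work

The number of support vectors of an exact SVM typically grows linearly with the sample size [5]. General basis vectors have been chosen by post-processing [2], by gradient descent [3], and by greedy preimages of cutting planes [1]. None of these methods comes with a guarantee relative to the best sparse rule.

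Methods that do have guarantees give size of order $B^2$. They include the sparsification of Cotter et al. [4], which is optimal among training-vector expansions, the Nyström method [6, 7], and random features [8]. Fast transforms make random features cheaper to compute [9] but do not reduce their number. Treating a non-convex class as part of a kernel ball [10] likewise gives a sample bound of order $B^2$. Improvements over kernel bounds are known under distributional assumptions, such as near-isotropic [11] or Gaussian [12] inputs.

Our algorithm borrows several ideas. Trace norms of tensor unfoldings are a standard relaxation of tensor rank [13]. Separating heavy and light parts of the distribution is the device behind distribution-free bounds for matrix completion [14, 15]. Our nested projections resemble the tensor-train decomposition [16]. Lemma 3 is a standard Nyström estimate [7], and Lemma 5 is the tensor-train sketch of [17]. Multiplying a random feature by an explicit factor of small variance appears in [11]. The new step is a splitting of the Gaussian feature space, valid for any distribution, into a low-dimensional part and blocks that have small covariance on *both* sides.

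The lower bound uses the hidden-direction construction of [19], applied to classification in [20], and the low-degree method [21, 22]. Trade-offs between computation and sample size were shown for other classes in [23, 24]. Our addition is to encode the label as a small displacement from the quadrature nodes, which produces the exponent $4/3$.

## 3 SVMs with General Basis Vectors

Examples $(x,y)$ come from an arbitrary distribution with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,+1\}$. This includes the uniform distribution on a given training set. The kernel is
$$K(x,x')=\exp(-\gamma\|x-x'\|^2)=\langle\phi(x),\phi(x')\rangle .$$
We write $f_w(x)=\langle w,\phi(x)\rangle$. The hinge risk is $L(w)=\mathbb E\max\{0,1-yf_w(x)\}$, and the error of a real-valued rule $g$ is $\mathrm{err}(g)=\Pr[yg(x)\le0]$.

### 3.1 The Benchmark

Call an expansion $w=\sum_{i=1}^k\beta_i\phi(b_i)$, with arbitrary $b_i\in\mathbb R^d$, **$B$-bounded** if
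$$\sqrt k\,\|w\|\le B\qquad\text{or}\qquad\sum_i|\beta_i|\le B .$$
Either condition implies $\|w\|\le B$. The first allows arbitrarily ill-conditioned coefficients, and the second allows any number of basis vectors. Let $L_B^*$ be the infimum of $L(w)$ over all $B$-bounded expansions. As in [4], we compare the error of the learned rule with the hinge risk of the benchmark.

Throughout, $B\ge1$ and $0<\epsilon\le1/2$. The notation $\tilde O$ hides a factor polynomial in $1+\gamma$ and $\log(Bd/\epsilon)$. Running times refer to real arithmetic with the usual linear-algebra routines. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm.

### 3.2 The Feature Space

Let $\bar x=x/\|x\|$, with an arbitrary unit vector for $x=0$. Expanding the exponential shows that we may take
$$\phi(x)=\big(\pi_p(x)\,\bar x^{\otimes p}\big)_{p\ge0},\qquad \pi_p(x)^2=e^{-2\gamma\|x\|^2}\frac{(2\gamma\|x\|^2)^p}{p!},\qquad 0\le\pi_p\le1 .$$
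A weight vector is thus a sequence of tensors $w_p\in(\mathbb R^d)^{\otimes p}$. The $j$-th *unfolding* of $w_p$ is the same array read as a $d^j\times d^{p-j}$ matrix. Set
$$P=\lceil3\gamma+2\log_2(B/\epsilon)\rceil .$$

**Lemma 1.** *If $w$ is $B$-bounded, every unfolding of every $w_p$ has trace norm at most $B$. Deleting all $w_p$ with $p>P$ changes $f_w$ by at most $\epsilon$ on the unit ball.*

*Proof.* We have $w_p=\sum_i\beta_i\pi_p(b_i)\bar b_i^{\otimes p}$. Each unfolding is a sum of $k$ rank-one matrices with trace norms at most $|\beta_i|$. Its trace norm is therefore at most $\sum_i|\beta_i|$, and also at most $\sqrt k\|w_p\|$.

The numbers $\pi_p(x)^2$ are the probabilities of a Poisson variable $X$ with mean at most $2\gamma$. Markov's inequality for $2^X$ gives $\sum_{p>P}\pi_p(x)^2\le e^{2\gamma}2^{-P}\le\epsilon^2/B^2$. Cauchy–Schwarz gives the second claim. □

## 4 The Trace-Constrained SVM

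How can the convex constraints of Lemma 1 be exploited? Consider a rule $\psi(x)^TW\psi'(x)$ with $\|W\|_*\le B$. If both feature vectors have second-moment matrices of norm about $1/m$, such rules have complexity about $B^2/m$. If only one of them does, there need be no gain in sample size.

We therefore use $m$ random landmarks to split $\phi(x)$ into blocks of the first kind and a remainder described by about $m^2$ vectors. Balancing $B^2/m$ against $m^2$ gives $B^{4/3}$.

**Algorithm 1** Trace-Constrained SVM

1. Input: $B$, $\epsilon$, $\gamma$, $m$, $n$.
2. Draw $m$ inputs and normalize them to landmarks $u_1,\dots,u_m$.
3. Draw $n$ further examples $(x_i,y_i)$.
4. Find $\hat w$ minimizing their average hinge loss over the set $\mathcal W$ in (1), to precision $\epsilon$.
5. Compress $f_{\hat w}$ into the rule $g$ in (3), and return $g$.

### 4.1 Splitting the Feature Space

Let $\Pi_j$ be the orthogonal projection onto $\mathrm{span}(u_1^{\otimes j},\dots,u_m^{\otimes j})$, with $\Pi_0=1$. Define
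$$\Gamma_j=\Pi_{j-1}\otimes I-\Pi_j,\qquad Q_p=\Pi_p+\sum_{j=1}^p\Gamma_j\otimes\Pi_{p-j},\qquad R_{p,j}=\Gamma_j\otimes(I-\Pi_{p-j}).$$

**Lemma 2.** *Each $\Gamma_j$ is an orthogonal projection with $\Gamma_j\Pi_j=0$. The operators $Q_p,R_{p,1},\dots,R_{p,p-1}$ are projections onto mutually orthogonal subspaces and sum to the identity. Moreover, $\mathrm{rank}\,Q_p\le m+pm^2d$.*

*Proof.* Since $u^{\otimes j}=u^{\otimes(j-1)}\otimes u$, the range of $\Pi_j$ lies in that of $\Pi_{j-1}\otimes I$. This gives the first claim and $\mathrm{rank}\,\Gamma_j\le md$.

It also shows that the projections $\Pi_j\otimes I^{\otimes(p-j)}$, for $j=0,\dots,p$, decrease from the identity to $\Pi_p$. Their successive differences $\Gamma_j\otimes I^{\otimes(p-j)}$ are therefore orthogonal to each other and to $\Pi_p$. Split the second factor of each difference into $\Pi_{p-j}$ and its complement. The complement vanishes for $j=p$. The rank bound follows from $\mathrm{rank}\,\Pi_j\le m$. □

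Let $Q$ act as $Q_p$ in degrees $p\le P$ and as zero above. Let $W_{p,j}$ be the $j$-th unfolding of $R_{p,j}w_p$. The feasible set is
$$\mathcal W=\Big\{w=(w_0,\dots,w_P):\ \|Qw\|\le B,\ \ \|W_{p,j}\|_*\le B\ \text{ for }1\le j<p\le P\Big\}.\tag{1}$$
The matrix $W_{p,j}$ is an unfolding of $w_p$ multiplied on each side by a projection. By Lemma 1, $\mathcal W$ contains the truncation of every $B$-bounded expansion, whatever the landmarks are. There are at most $P^2$ blocks, so every $w\in\mathcal W$ has $\|w\|\le(P+1)B$.

With the residuals $r_j(x)=(I-\Pi_j)\bar x^{\otimes j}$, Lemma 2 gives
$$f_w(x)=\langle Qw,\phi(x)\rangle+\sum_{p,j}\pi_p(x)\,\big(\Gamma_jr_j(x)\big)^TW_{p,j}\,r_{p-j}(x).\tag{2}$$

### 4.2 Solving the Training Problem

The average hinge loss is convex and 1-Lipschitz in $w$. Its subgradients are the negated cutting planes used in [1], truncated to degree $P$. Projected subgradient descent from zero, with averaging, reaches precision $\epsilon$ in $\lceil((P+1)B/\epsilon)^2\rceil$ steps [25]. Projection onto $\mathcal W$ rescales $Qw$ and shrinks the singular values of each block.

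No large tensor needs to be stored. Throughout the descent, $Qw$ stays in the span of the $Q\phi(x_i)$. The column and row spaces of $W_{p,j}$ stay in the spans of the $\Gamma_jr_j(x_i)$ and the $r_{p-j}(x_i)$. Each span has dimension at most $n$.

The coefficients of $\Pi_j\bar x^{\otimes j}$ in the tensors $u_l^{\otimes j}$ come from a least-squares problem with Gram matrix $(\langle u_l,u_{l'}\rangle^j)$. Hence every spanning vector is an explicit combination of polynomially many elementary tensors. Their inner products, and therefore orthonormal coordinates, can be computed in polynomial time.

### 4.3 Compressing the Rule

For $q\ge1$, take independent matrices $G_1\in\mathbb R^{q\times d}$ and $G_2,\dots,G_q\in\mathbb R^{q\times qd}$ with independent $N(0,1/q)$ entries, and an independent $\zeta\sim N(0,I_q)$. Define a random linear functional on $(\mathbb R^d)^{\otimes q}$ by
$$S_1=G_1,\qquad S_i=G_i(S_{i-1}\otimes I),\qquad Z(T)=\langle\zeta,S_qT\rangle .$$
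Evaluating $Z(\bar x^{\otimes q})$ takes at most $q^3$ inner products with $\bar x$. Let $\mathrm{Sk}_M[T](x)$ be the average of $M$ independent copies of $Z(T)Z(\bar x^{\otimes q})$.

Pool the singular value decompositions of all blocks of $\hat w$ into one list of terms $\sigma_i\,a_i\otimes c_i$, where term $i$ belongs to block $(p_i,j_i)$. Then $\sum_i\sigma_i\le A:=P^2B$. Call a term *heavy* if $\sigma_i>A/m$, and let $w'$ be the sum of the other terms. Set
$$\ell=\ln\frac{2Pd^P}{\epsilon},\qquad\lambda=\frac{16\ell}m,\qquad M_0=\Big\lceil\frac{46A^2}{m\epsilon^2}\Big\rceil,\qquad M_i=\Big\lceil\frac{46\lambda A\sigma_i}{\epsilon^2}\Big\rceil .$$
Using independent sketches, the final rule is
$$g(x)=\langle Q\hat w,\phi(x)\rangle+\sum_{i\text{ heavy}}\sigma_i\pi_{p_i}(x)\langle a_i,\bar x^{\otimes j_i}\rangle\,\mathrm{Sk}_{M_i}[c_i](x)+\sum_{p=2}^P\pi_p(x)\,\mathrm{Sk}_{M_0}[w'_p](x).\tag{3}$$
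The numbers $Z(c_i)$ and $Z(w'_p)$ are computed once, in polynomial time, from the representations in Section 4.2.

## 5 Theoretical Analysis

Our main theorem bounds the error, size and sample requirement of the returned rule.

**Theorem 1.** *Let $1\le m\le2B$. There is a choice of*
$$n=\tilde O\big(\epsilon^{-2}\min\{B^2,\ B^2/m+m^2d\}\big)$$
*such that, for every distribution, Algorithm 1 runs in time polynomial in $B,d,1+\gamma,1/\epsilon$ and returns a rule with*
$$\mathbb E\,\mathrm{err}(g)\le L_B^*+8\epsilon .$$
*The rule stores $\tilde O(m^2+B^2/(m\epsilon^2))$ vectors in $\mathbb R^d$. A prediction takes that many inner products and scalar operations.*

With $m=\lceil B^{2/3}\rceil$, the rule has $\tilde O(B^{4/3}/\epsilon^2)$ vectors and is learned from $\tilde O(dB^{4/3}/\epsilon^2)$ examples. With $m=\lceil(B^2/d)^{1/3}\rceil$, the sample size falls to $\tilde O(B^{4/3}d^{1/3}/\epsilon^2)$. For a benchmark $w$ with $k$ basis vectors, the first choice replaces the usual size $\|w\|^2$ by $k^{2/3}\|w\|^{4/3}$.

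We use two matrix inequalities [18, Theorems 5.1.1 and 6.1.1].

- **Chernoff.** If $X_i$ are independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le R$ and $\mathbb E\sum_iX_i=mI$, then $\Pr[\lambda_{\min}(\sum_iX_i)\le m/2]\le Ne^{-m/(8R)}$.
- **Bernstein.** Let $Y_i$ be independent centered $N_1\times N_2$ matrices with $\|Y_i\|\le1$. If $\sum_i\mathbb EY_iY_i^T$ and $\sum_i\mathbb EY_i^TY_i$ have norm at most $V$, then $\mathbb E\|\sum_iY_i\|\le\sqrt{2V\ln(N_1+N_2)}+\frac13\ln(N_1+N_2)$.

Call the landmarks *good* if $\|\mathbb E_x\,r_j(x)r_j(x)^T\|\le\lambda$ for all $1\le j\le P$.

**Lemma 3.** *The landmarks are good with probability at least $1-\epsilon$.*

*Proof.* The claim is trivial if $\lambda\ge1$. Otherwise fix $j$, and let $\Sigma$ be the second-moment matrix of $\bar x^{\otimes j}$. Put $\psi_l=u_l^{\otimes j}$ and
$$X_l=(\Sigma+\lambda I)^{-1/2}(\psi_l\psi_l^T+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$
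Then $\mathbb EX_l=I$ and $\|X_l\|\le2/\lambda$. By the Chernoff bound, except with probability $d^Pe^{-\ell}\le\epsilon/P$,
$$\Sigma+\lambda I\preceq\frac2m\sum_l\psi_l\psi_l^T+2\lambda I .$$
Multiplying on both sides by $I-\Pi_j$ removes the sum and gives $(I-\Pi_j)\Sigma(I-\Pi_j)\preceq\lambda I$. Take a union bound over $j$. □

The next lemma shows that $\mathcal W$ generalizes better than the ball containing it. Let $\varrho(z)=\min\{1,\max\{0,1-z\}\}$ be the ramp loss. Write $\mathcal R(f)=\mathbb E\varrho(yf(x))$, and let $\hat{\mathcal R}$ be its sample version.

**Lemma 4.** *For fixed good landmarks and $n\ge m$,*
$$\mathbb E\sup_{w\in\mathcal W}\big[\mathcal R(f_w)-\hat{\mathcal R}(f_w)\big]\le2\epsilon+\frac{12P^2B\ell}{\sqrt{mn}}+(P+1)m\sqrt{\frac{d\ln(3B/\epsilon)}n}.$$

*Proof.* By Lemma 2, $\mathrm{rank}\,Q\le(P+1)^2m^2d$. The ball of radius $B$ in the range of $Q$ therefore has an $\epsilon$-net $\mathcal N$ with
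$$\ln|\mathcal N|\le(P+1)^2m^2d\ln(3B/\epsilon).$$
For $v\in\mathcal N$, let $\Delta_v$ be the supremum in the statement restricted to $Qw=v$. Moving $Qw$ to the net changes $f_w$ by at most $\epsilon$. So the full supremum is at most $2\epsilon+\max_v\Delta_v$.

For fixed $v$, the loss on each example is a 1-Lipschitz function of the block sum in (2). Symmetrization and contraction [25, Lemmas 26.2 and 26.9], followed by the duality of the trace and operator norms, give
$$\mathbb E\Delta_v\le\frac{2B}n\sum_{p,j}\mathbb E\Big\|\sum_{i=1}^n\varsigma_i\,\pi_p(x_i)\,\Gamma_jr_j(x_i)\,r_{p-j}(x_i)^T\Big\|,$$
where the $\varsigma_i$ are independent random signs.

Each summand has norm at most one. Both of its vector factors have second-moment matrices of norm at most $\lambda$, so the Bernstein bound applies with $V=n\lambda$. Using $n\ge m$,
$$\mathbb E\Delta_v\le2P^2B\Big(\sqrt{\frac{2\lambda\ell}n}+\frac\ell{3n}\Big)\le\frac{12P^2B\ell}{\sqrt{mn}}.$$

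Changing one example changes $\Delta_v$ by at most $1/n$. Hence $\Delta_v-\mathbb E\Delta_v$ is sub-Gaussian with variance proxy $1/(4n)$, and its expected maximum over $\mathcal N$ is at most $\sqrt{\ln|\mathcal N|/(2n)}$. □

It remains to analyze the compression.

**Lemma 5.** *For fixed $T\in(\mathbb R^d)^{\otimes q}$ and $x$, the estimate $\mathrm{Sk}_M[T](x)$ has mean $\langle T,\bar x^{\otimes q}\rangle$ and variance at most $23\|T\|^2/M$.*

*Proof.* Let $T_0=T$ and $T_i=(S_i\otimes I^{\otimes(q-i)})T$. Then $T_i$ is a reshaping of $G_iX$, where the matrix $X$ is a reshaping of $T_{i-1}$. If $X$ has singular values $s_l$, then $\|G_iX\|_F^2$ is distributed as $\sum_ls_l^2\chi_l/q$, with independent chi-squared variables $\chi_l$ having $q$ degrees of freedom. Conditionally on $T_{i-1}$, we get
$$\mathbb E\|T_i\|^2=\|T_{i-1}\|^2,\qquad\mathbb E\|T_i\|^4\le(1+2/q)\|T_{i-1}\|^4 .$$
Thus $\mathbb EZ(T)^2=\|T\|^2$ and $\mathbb EZ(T)^4\le3e^2\|T\|^4$. Polarization gives the mean. Cauchy–Schwarz and $3e^2<23$ give the variance. □

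**Lemma 6.** *For fixed good landmarks and any $\hat w\in\mathcal W$, we have $\mathbb E(g(x)-f_{\hat w}(x))^2\le\epsilon^2$, where the expectation is over $x$ and the sketches. For any landmarks, $g$ has the size and prediction cost stated in Theorem 1.*

*Proof.* The tensors $a_i\otimes c_i$ are orthonormal, so
$$\|w'\|^2\le\frac Am\sum_i\sigma_i\le\frac{A^2}m .$$
Each $a_i$ is a unit vector in the range of $\Gamma_{j_i}$. Hence $\langle a_i,\bar x^{\otimes j_i}\rangle=\langle a_i,r_{j_i}(x)\rangle$, which has second moment at most $\lambda$. The sketches are independent and unbiased, so their variances add:
$$\mathbb E(g-f_{\hat w})^2\le23\sum_{i\text{ heavy}}\frac{\sigma_i^2\lambda}{M_i}+\frac{23A^2}{mM_0}\le\frac{\epsilon^2}{2A}\sum_i\sigma_i+\frac{\epsilon^2}2\le\epsilon^2 .$$

For the cost, first compute the numbers $\langle u_l,\bar x\rangle$ and their powers up to $P$. These suffice to evaluate the components $\Pi_p\hat w_p$. Every other component of $Q\hat w$ lies in the range of some $\Pi_{j-1}\otimes I\otimes\Pi_{p-j}$. It therefore has the form
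$$\sum_{l,l'=1}^m u_l^{\otimes(j-1)}\otimes v_{ll'}\otimes u_{l'}^{\otimes(p-j)},\qquad v_{ll'}\in\mathbb R^d,$$
and costs $m^2$ further inner products. There are at most $P^2$ such components.

Similarly, each $a_i$ has the form $\sum_lu_l^{\otimes(j_i-1)}\otimes v_l$ and costs $m$ inner products. There are fewer than $m$ heavy terms. Finally, the sketches cost at most
$$P^3\big(m+46\lambda A^2/\epsilon^2+PM_0\big)=\tilde O\big(m+B^2/(m\epsilon^2)\big)$$
inner products. The number of scalar operations is of the same order. □

*Proof of Theorem 1.* Condition on good landmarks. Lemma 4 bounds the expected uniform deviation by $4\epsilon$ for some $n=\tilde O((B^2/m+m^2d)/\epsilon^2)$. The usual Rademacher bound for the ball of radius $(P+1)B$ does the same for some $n=\tilde O(B^2/\epsilon^2)$. Take the smaller $n$.

Let $w^*$ be $B$-bounded. Its truncation lies in $\mathcal W$ and has expected sample hinge loss at most $L(w^*)+\epsilon$. The optimization loses another $\epsilon$, and the ramp loss is at most the hinge loss. Hence
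$$\mathbb E\mathcal R(f_{\hat w})\le L(w^*)+6\epsilon .$$
Since $\varrho$ is 1-Lipschitz, Lemma 6 gives $\mathbb E\,\mathrm{err}(g)\le\mathbb E\mathcal R(g)\le L(w^*)+7\epsilon$. Landmarks that are not good contribute at most $\epsilon$, by Lemma 3. Now take the infimum over $w^*$. The running time was established in Section 4. □

## 6 Lower Bounds

In this section $\gamma>0$ and an integer $p\ge2$ are fixed, and constants may depend on both. Taking $p$ large makes $d$ an arbitrarily small power of $B$, so factors polynomial in $d$ do not affect the limiting exponents.

**Can Training Vectors Achieve the Same Bound?** They cannot, however they are selected and weighted. The example is a product version of the usual orthogonal-points construction (compare [4]).

**Theorem 2.** *For every integer $q\ge1$ there is a distribution in dimension $d=pq$ with the following properties. An expansion with $2^p$ basis vectors and $\sum_i|\beta_i|\le B=O(q^{p/2})$ has zero hinge risk. Every expansion over at most $q^p/2$ points of the support has hinge risk at least $1/2$ and error at least $2^{-p-1}$.*

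*Proof.* Draw $(i_1,\dots,i_p)\in\{1,\dots,q\}^p$ and $\sigma\in\{\pm1\}^p$ uniformly. Put
$$x=(\sigma_1\mathbf e_{i_1},\dots,\sigma_p\mathbf e_{i_p})/\sqrt p,\qquad y=\prod_j\sigma_j .$$
For $\eta\in\{\pm1\}^p$, let $b_\eta=(\eta_1\mathbf 1,\dots,\eta_p\mathbf 1)/\sqrt{pq}$. Then
$$\sum_\eta\Big(\prod_j\eta_j\Big)K(b_\eta,x)=e^{-2\gamma}\Big(2\sinh\frac{2\gamma}{p\sqrt q}\Big)^py,$$
and rescaling proves the first claim.

Call the $2^p$ points sharing an index tuple a *cell*. If $x'$ lies in another cell, its tuple differs at some position $j$, and $K(x',x)$ does not depend on $\sigma_j$. So $\sum_\sigma yf(x)=0$ on every cell containing no basis vector of $f$. On such a cell the average hinge loss is at least one, and at least one point is misclassified. At least half of the cells are of this kind. □

Thus the exact SVM, the Nyström method and the training-vector variant of CPSP all need $\Omega(B^2)$ vectors, and hence $\Omega(B^2)$ examples, to reach a small constant error. For $p\ge2$, Theorem 1 improves each bound by a polynomial factor.

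**Can a Different Efficient Algorithm Beat 4/3?** The following instance conceals a rule with only $p+1$ basis vectors.

Let $\mathrm{He}_j$ be the monic Hermite polynomials for $N(0,1)$, and let $H_j=\mathrm{He}_j/\sqrt{j!}$. Let $t_1,\dots,t_p$ be the roots of $\mathrm{He}_p$, which are real and simple. Gaussian quadrature gives a random variable $U$ on these roots whose first $2p-1$ moments are those of $N(0,1)$.

Take independent $U$, a uniform sign $y$, and $\xi$ uniform on $[1,2]$. Set
$$\tau=d^{-p/4},\qquad t=U+y\,\tau\,\xi\,\mathrm{He}_p'(U).$$
For a unit vector $v$, let $z$ have component $t$ along $v$ and an independent standard Gaussian component in $v^\perp$. The example is $(x,y)$ with $x=z/(2\sqrt d)$.

Under $\mathcal P_1$, we draw $v$ uniformly from the sphere and then draw $n$ such examples. Under $\mathcal P_0$, each $z$ is standard Gaussian and each label is an independent uniform sign. In both cases an input lies outside the unit ball with probability $e^{-\Omega(d)}$.

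**Theorem 3.** *For all sufficiently large $d$, there is $B=\Theta(d^{3p/4})$ such that:*

*(i) For every $v$, an expansion $w$ with $p+1$ basis vectors in the unit ball and $\sum_i|\beta_i|\le B$ satisfies $yf_w(x)\ge1$ on every example with $\|x\|\le1$.*

*(ii) Every polynomial $F$ of degree at most $D$ in the $n$ examples, where $1\le D\le d/4$, satisfies*
$$\big(\mathbb E_{\mathcal P_1}F-\mathbb E_{\mathcal P_0}F\big)^2\le\Big(e^{O(n(D/d)^p)}-1\Big)\,\mathrm{Var}_{\mathcal P_0}F .$$

*Proof.* (i) Since the roots are simple, Taylor's formula gives
$$y\,\mathrm{He}_p(t)=\tau\xi\,\mathrm{He}_p'(U)^2+O(\tau^2)=\Omega(\tau).$$
Let $\kappa=\gamma/(p\sqrt d)$ and $b_l=(l/p)v$ for $l=0,\dots,p$. Then $K(b_l,x)=e^{-\gamma\|x\|^2}e^{-\gamma l^2/p^2}e^{l\kappa t}$. Consequently
$$f(x)=e^{-\gamma\|x\|^2}\prod_{i=1}^p\big(e^{\kappa t}-e^{\kappa t_i}\big)$$
is an expansion over $b_0,\dots,b_p$ whose coefficients have absolute sum $O(1)$.

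The variable $t$ is bounded. By the mean value theorem, the product equals $(1+o(1))\kappa^p\mathrm{He}_p(t)$. Hence $yf(x)=\Omega(\kappa^p\tau)=\Omega(d^{-3p/4})$ when $\|x\|\le1$. Rescaling proves (i).

(ii) Put $\mu_j=\mathbb EH_j(t)$ and $\nu_j=\mathbb E[yH_j(t)]$. For $1\le j<2p$, Taylor's formula and the moment property of $U$ give
$$\mu_j=O(\tau^2),\qquad\nu_j=\tfrac32\tau\,\mathbb E\big[\mathrm{He}_p'(U)H_j'(U)\big]+O(\tau^2).$$
For $j<p$, the last expectation equals its Gaussian counterpart. It vanishes because $\mathrm{He}_p'=p\,\mathrm{He}_{p-1}$ is orthogonal to all polynomials of lower degree. Thus $\nu_j=O(\tau^2)$ for $j<p$, and $\nu_j=O(\tau)$ for $p\le j<2p$. For $j\ge2p$, Cramér's inequality $|H_j(t)|\le1.09\,e^{t^2/4}$ bounds $\mu_j$ and $\nu_j$ by a constant independent of $j$.

Define $\chi(\rho)=\sum_{j\ge1}(\mu_j^2+\nu_j^2)\rho^j$ and $\rho_0=\sqrt{D/d}\le1/2$. Since $\tau^2\le\rho_0^p$,
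$$\chi(\rho_0)=O\big(\tau^4+\tau^2\rho_0^p+\rho_0^{2p}\big)=O\big((D/d)^p\big).\tag{4}$$

For a multi-index $\alpha$, let $H_\alpha(z)=\prod_iH_{\alpha_i}(z_i)$. Comparing coefficients of $\theta$ in
$$\mathbb E\big[e^{\langle\theta,z\rangle-\|\theta\|^2/2}\,\big|\,t,y,v\big]=e^{\langle\theta,v\rangle t-\langle\theta,v\rangle^2/2}$$
gives
$$\mathbb E[H_\alpha(z)\mid t,y,v]=H_{|\alpha|}(t)\sqrt{|\alpha|!/\alpha!}\;v^\alpha .$$

Products over the $n$ examples of the functions $H_\alpha(z)$ and $yH_\alpha(z)$ form an orthonormal basis under $\mathcal P_0$. Consider the basis elements of total degree at most $D$ in the inputs, and sum their squared $\mathcal P_1$-means. By the last identity and the multinomial theorem, this sum is
$$\sum_{l=0}^DC_l\,\mathbb E\langle v,v'\rangle^l .$$
Here $v'$ is an independent copy of $v$, and $C_l\ge0$ is the coefficient of $\rho^l$ in $(1+\chi(\rho))^n$.

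Odd moments of $\langle v,v'\rangle$ vanish. For even $l\le D$, the moment is at most $(l-1)!!/d^{l/2}\le\rho_0^l$. The sum is therefore at most $(1+\chi(\rho_0))^n$. The constant basis element contributes one. Expanding $F-\mathbb E_{\mathcal P_0}F$ in the remaining elements and applying Cauchy–Schwarz and (4) proves (ii). □

Equation (4) explains the exponent. The labels reveal $v$ in degree $p$ after about $d^{p/2}/\tau^2$ examples, and the inputs reveal it in degree $2p$ after about $d^p$. Our choice of $\tau$ makes both equal to $d^p=\Theta(B^{4/3})$.

**What Follows for General Algorithms?** With $n=d^{p-1}$, Theorem 3 shows that polynomials of degree up to $d^{1/(2p)}$ have vanishing advantage. This is standard evidence of computational hardness [21], but it is not a proof for all algorithms. For example, lattice methods can beat low-degree bounds when the hidden distribution is discrete up to exponentially small noise [26]. We included $\xi$ to stay outside that regime. The required assumption is the following.

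**Hypothesis H.** *For every fixed $p\ge2$ and $n=d^{p-1}$, no polynomial-time test distinguishes $\mathcal P_1$ from $\mathcal P_0$ with advantage $1/2$ for all large $d$.*

**Corollary 1.** *Assume Hypothesis H. Fix $\delta,c>0$ and any function $h$, and let $N=h(k)\,d^cB^{4/3-\delta}$. Consider data on which some $B$-bounded expansion with $k$ basis vectors has zero hinge loss. No polynomial-time algorithm with polynomial-time evaluable output can guarantee either of the following with probability $0.9$:*

*(a) Test error at most $1/4$ from $N$ examples.*

*(b) Training error at most $1/4$ on every such training set, with outputs restricted to a data-independent class of VC dimension at most $N$.*

*Proof.* Choose $p\ge2$ with $3p\delta/4>c+1$. With $k=p+1$ and $B$ from Theorem 3,
$$N=O(d^{\,p-3p\delta/4+c})=o(n),\qquad n=d^{p-1}.$$
Conditioning all inputs to lie in the unit ball changes either sample distribution by $o(1)$ in total variation. After this conditioning, data from $\mathcal P_1$ satisfy the promise. In each test below, we reject if the algorithm exceeds its time bound.

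For (a), train on $N$ examples and accept if the error on the others is at most $1/3$. This happens with probability at least $0.9-o(1)$ under $\mathcal P_1$, and with probability $o(1)$ under $\mathcal P_0$.

For (b), train on all $n$ examples and accept if the training error is at most $1/4$. Under $\mathcal P_1$ this has probability at least $0.9-o(1)$. By Sauer's lemma, the class induces $e^{o(n)}$ labelings of the inputs. Under $\mathcal P_0$, each has error at most $1/4$ with probability at most $e^{-n/8}$. So the acceptance probability is $o(1)$.

Either test contradicts Hypothesis H. □

Part (b) covers every rule described by $N$ bits. In particular, it covers Gaussian expansions stored to $\mathrm{poly}(d)$ bits per number, and so applies to CPSP with any efficient preimage method. It also matches Theorem 1 in the same measure. At a fixed input, rule (3) is a polynomial of degree $O(P)$ in its stored numbers. The bound of [27] therefore gives VC dimension $\tilde O(dB^{4/3})$ for constant $\epsilon$ and $m=\lceil B^{2/3}\rceil$.

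## 7 Conclusions

The existence of a good rule with few general basis vectors can be exploited in polynomial time, on every distribution over the unit ball, without finding those vectors. It lowers the exponent of the inverse margin from $2$ to $4/3$, for model size and, up to a factor polynomial in $d$, for sample size. The algorithm, its separation from training-vector methods, and the low-degree bound are unconditional. Optimality among all efficient algorithms rests on Hypothesis H.

Our bounds contain powers of $\gamma$ and of logarithms that we have not optimized, and we report no experiments. If the output must be a plain sum of Gaussians, the best polynomial-time exponent remains open. It is at most $2$, and under Hypothesis H it is at least $4/3$.
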